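# Reinforcement Learning under an Arbitrary Modulus of Weak Continuity: Sample Complexity, Certification and the Role of Simulator Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak continuity of the transition kernel suffices for learning a near optimal policy on a compact state space, but known sample bounds require Lipschitz or smoother models. We determine the minimax sample complexity of discounted problems for every modulus of weak continuity, up to logarithmic factors in the accuracy and in the sample count. The upper bounds hold on compact metric spaces, and the lower bounds match on geodesic ones. The complexity is the same with a simulator as along a single trajectory, and with a simulator it is attained without knowing the modulus. In finite dimension it is polynomial if and only if the modulus is Lipschitz, and for Hölder moduli it is exponential in a power of $1/\varepsilon$.

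The two forms of access differ sharply on benign models. A learner with a simulator can certify near optimality after a number of samples governed by the actual regularity of the optimal value function. A learner restricted to visited states cannot adapt in this way. For Hölder kernels, it needs exponentially many samples on a model with constant optimal value, where a simulator needs polynomially many.

## 1 Introduction

Let the state space $\mathbb X$ and the action space $\mathbb U$ be compact metric spaces of diameter at most one, with $\mathbb X$ infinite. Give $\mathsf Z=\mathbb X\times\mathbb U$ the maximum metric, and denote all three metrics by $\rho$. A Markov decision process (MDP) is specified by a kernel $\mathcal T$ and a cost $c:\mathsf Z\to[0,1]$. Applying the action $u$ at the state $x$ produces, independently of the past, a next state with law $\mathcal T(\cdot|x,u)$ and an observed cost in $[0,1]$ with mean $c(x,u)$. We write $\mathcal Tf(z)=\int f(y)\,\mathcal T(dy|z)$.

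Fix a discount factor $\beta\in(0,1)$ and put $H=1/(1-\beta)$. For a policy $\gamma$, let
$$J(x,\gamma)=E_x^\gamma\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\Big],\qquad J^*(x)=\inf_\gamma J(x,\gamma),\qquad Q^*=c+\beta\mathcal TJ^*.$$
The policy is *$\varepsilon$-optimal at $x$* if $J(x,\gamma)\le J^*(x)+\varepsilon$, and *$\varepsilon$-optimal* if this holds at every state.

The learner does not know $(\mathcal T,c)$. We consider three forms of access.

- A *simulator* can be queried at any pair $(x,u)$.
- A *local simulator* can be queried only at a given initial state and at states already observed.
- On a *single trajectory*, the learner controls the process and cannot reset it. Its sample complexity is the number of *$\varepsilon$-mistakes*, that is, times $t$ with $Q^*(X_t,U_t)>J^*(X_t)+\varepsilon$.

We ask how many samples are needed when $\mathcal T$ is only weakly continuous. We also ask whether a learner can profit from a regular $J^*$ without assuming that regularity in advance.

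### 1.1 Literature Review

#### 1.1.1 Approximation and learning in continuous spaces

Under weak continuity, finite models obtained by quantization are asymptotically optimal (Saldi et al., 2017), and Q-learning on the bins converges to the solution of such a model (Kara et al., 2023). Weak continuity alone gives no rate in these results. We use one step of the Wasserstein error analysis of Kara et al. (2023): the variation of the kernel inside a bin is tested against $J^*$, and not against the discontinuous estimate.

Rates are known under stronger conditions. Shah and Xie (2018) assume Lipschitz transition densities. Zhou et al. (2024) assume a kernel that is $L$-Lipschitz in Wasserstein distance with $\beta L<1$. Sinclair et al. (2019) and Domingues et al. (2021) treat episodic problems with known Lipschitz constants, and Maran et al. (2024) show that the regret in Lipschitz MDPs can be exponential in the horizon. Two recent preprints study the value at one state for non-expansive kernels (arXiv:2612.24076 and arXiv:2612.32437). We know of no matching bounds for a general modulus.

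#### 1.1.2 Regularity of the value function and adaptation

For a Lipschitz kernel, $J^*$ is Lipschitz if $\beta L<1$ (Hinderer, 2005), and may be only Hölder otherwise (Bernstein and Shimkin, 2010; Harder and Peitz, 2024; Wang and Blanchet, 2026). The last two papers use a truncated expanding map as an example. A version of that map appears in our lower bounds.

Unknown smoothness is usually costly. Valid confidence intervals cannot adapt to it (Low, 1997), and neither can the regret in continuum-armed bandits (Locatelli and Carpentier, 2018). For the smoothness of $J^*$, we show that the answer depends on the form of access.

**Contributions and Main Results.**

- Theorem 3 gives a simulator algorithm that needs no continuity parameter and has a finite sample guarantee for every weakly continuous kernel.
- Theorem 4 adds a stopping rule that uses only the modulus of the kernel. Its sample size is governed by the actual $J^*$.
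- Theorem 5 bounds the number of mistakes on a single trajectory, with no ergodicity assumption.
- Theorem 6 gives matching lower bounds. Corollary 8 states the resulting minimax complexity for every modulus.
- Theorem 7 shows that the adaptation in Theorem 4 is impossible on a trajectory or with a local simulator.

### 1.2 Proposed Approach

We write the value function as a sum of components of decreasing amplitude and increasing slope, and quantize $\mathsf Z$ separately for each. Large components use few bins with many samples per bin. Small components use many bins with few samples per bin.

This allocation is the multilevel Monte Carlo principle (Heinrich, 2001; Giles, 2008), and subtracting a reference value function goes back at least to Sidford et al. (2018). On a trajectory we also use frozen references (Zhang et al., 2020), delayed updates (Strehl et al., 2006) and two-sided value bounds (Dann et al., 2019). The lower bounds use the bump and change-of-measure arguments of Kleinberg (2004) and Mannor and Tsitsiklis (2004).

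Section 2 defines the complexity function. Sections 3 and 4 present the algorithms, and Section 5 the lower bounds. The longer proofs are in the appendices.

Throughout, $\varepsilon\in(0,1/2)$, $\delta\in(0,1/4)$, and $C$ denotes constants that depend only on $\beta$. We set
$$a_j=H2^{-j},\qquad \kappa=1-\frac1{2H}=\beta+\frac1{2H}.$$

## 2 Regularity Properties and the Complexity Function

### 2.1 Moduli of Transition Kernels

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive and satisfies $\omega(r)\ge r$. Its inverse $\omega^{-1}(y)=\min\{r:\omega(r)=y\}$ is convex.

**Assumption 1.** The cost $c$ is 1-Lipschitz, and for all $z,z'\in\mathsf Z$,
$$W_1\big(\mathcal T(\cdot|z),\mathcal T(\cdot|z')\big)\le\omega(\rho(z,z')).$$

Here $W_1$ is the first order Wasserstein distance. Let $\mathcal M(\omega)$ be the class of these models. By compactness, every weakly continuous kernel has a modulus. A continuous cost becomes 1-Lipschitz after a concave change of the metric.

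Taking an optimal coupling shows that, for Borel $f$,
$$|f(x)-f(x')|\le a+L\rho(x,x')\ \ \forall x,x'\quad\Longrightarrow\quad|\mathcal Tf(z)-\mathcal Tf(z')|\le a+L\,\omega(\rho(z,z')).\tag{1}$$

### 2.2 Profiles of the Value Function

A nonincreasing function $\Lambda:(0,H]\to[H,\infty)$ is a *profile* of $J^*$ if
$$|J^*(x)-J^*(x')|\le a+\Lambda(a)\rho(x,x')\qquad\text{for all }a,x,x'.$$
A Lipschitz function has a constant profile. An $h$-Hölder function has a profile of order $a^{1-1/h}$.

For a modulus $\psi$ with iterates $\psi^{\circ k}$, define
$$m_\psi(r)=\sum_{k\ge0}\beta^k\psi^{\circ k}(r),\qquad\Lambda_\psi(a)=\frac{a}{m_\psi^{-1}(a)}.$$

**Lemma 1.** For every model in $\mathcal M(\psi)$, the function $\Lambda_\psi$ is a profile of $J^*$.

*Proof.* The function $m=m_\psi$ is a concave increasing bijection from $[0,1]$ to $[0,H]$, and $m(r)=r+\beta m(\psi(r))$. Suppose $|f(x)-f(x')|\le m(\rho(x,x'))$ for all $x,x'$. By coupling and Jensen's inequality, $c+\beta\mathcal Tf$ satisfies the same bound, and so does its minimum over $u$. Value iteration therefore gives the bound for $J^*$. By concavity, $m(r)\le a+\Lambda_\psi(a)r$, and $\Lambda_\psi$ is nonincreasing with $\Lambda_\psi(H)=H$. ∎

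### 2.3 The Complexity Function

Let $N_{\mathbb X}(r)$ be the least size of a Borel partition of $\mathbb X$ into sets of diameter at most $r$, and define $N_{\mathbb U}(r)$ likewise. Fix the product of two such minimal partitions and call it the *$r$-quantizer*. It has $N(r)=N_{\mathbb X}(r)N_{\mathbb U}(r)$ bins.

For the modulus $\omega$ and a profile $\Lambda$, put
$$\mathcal C_\Lambda(\varepsilon)=\sup_{\varepsilon\le a\le H}\Big(\frac a\varepsilon\Big)^2N\Big(\omega^{-1}\Big(\frac{\varepsilon}{\Lambda(a)}\Big)\Big).\tag{2}$$
The upper bounds use $\widetilde{\mathcal C}_\Lambda(\varepsilon)=\mathcal C_\Lambda\big(\varepsilon/(C\log^2(1/\varepsilon))\big)$, with $C$ sufficiently large. The definition gives
$$\mathcal C_\Lambda(\varepsilon/t)\ge t^2\,\mathcal C_\Lambda(\varepsilon)\qquad(t\ge1).\tag{3}$$
With $r_\omega(\varepsilon)=\omega^{-1}(m_\omega^{-1}(\varepsilon))$, it also gives
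$$N(r_\omega(\varepsilon))\le\mathcal C_{\Lambda_\omega}(\varepsilon)\le(H/\varepsilon)^2N(r_\omega(\varepsilon)).\tag{4}$$

**Proposition 2.** Suppose $N(r)\asymp r^{-d}$ for some $d>0$. The following hold as $\varepsilon\to0$.

(i) If $\omega(r)=\min(1,Lr^\alpha)$ and $\Lambda(a)\asymp a^{1-1/h}$, where $L\ge1$ and $\alpha,h\in(0,1]$, then
$$\mathcal C_\Lambda(\varepsilon)\asymp\varepsilon^{-\max\{2+d/\alpha,\ d/(\alpha h)\}}.$$

(ii) $\mathcal C_{\Lambda_\omega}(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\sup_r\omega(r)/r<\infty$.

(iii) If $\omega(r)=r^\alpha$ with $\alpha<1$, then $\log\mathcal C_{\Lambda_\omega}(\varepsilon)\asymp\log(1/r_\omega(\varepsilon))\asymp\varepsilon^{-\sigma}$, where
$$\sigma=\frac{\log(1/\alpha)}{\log(1/\beta)}.$$

*Proof.* See Appendix A. ∎

## 3 Learning with a Simulator: Near Optimality and Certification

### 3.1 An Algorithm without Continuity Parameters

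At each level, the algorithm reads the slope from its current estimate and uses the finest quantizer that its budget permits.

**Algorithm 1** (input $n\ge2$ and $\delta$). Set $Q_0=0$. At iteration $k=0,1,\dots$, let
$$e_k=H\kappa^k,\qquad i=i_k=\max\big(\{0\}\cup\{j\ge0:a_j\ge4e_k\}\big),\qquad b=\frac{e_k}{8H(i+2)}.$$
If $nb^2<H^2$, return a greedy policy for $Q_k$. Otherwise:

1. Put $V=\min_uQ_k(\cdot,u)$, $R_0=0$ and $R_{i+1}=V$. For $1\le j\le i$, let $L_j$ be the least $L\ge0$ such that $|V(x)-V(x')|\le a_j+L\rho(x,x')$ for all $x,x'$, and put
$$R_j(x)=\inf_y\,[V(y)+L_j\rho(x,y)].$$
If there is no such $L$, put $L_j=\infty$ and $R_j=V$. Let $f_j=R_j-R_{j-1}$ for $1\le j\le i+1$.
2. For $0\le j\le i+1$, let $r_j$ be the smallest $r\in\{1,\frac12,\frac14,\dots\}$ with $N(r)\le n(b/a_j)^2$. Query a fixed representative of each bin of the $r_j$-quantizer $\lceil2\ell(a_j/b)^2\rceil$ times.
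3. On each bin of level $0$, let $\hat f_0$ be the average observed cost. On each bin of level $j\ge1$, let $\hat f_j$ be the average of $f_j$ over the observed next states. Put $\widetilde Q_k=\hat f_0+\beta\sum_{j=1}^{i+1}\hat f_j$.
4. Obtain $Q_{k+1}$ by clipping $\widetilde Q_k$ pointwise to $[Q_k-e_k,Q_k+e_k]\cap[0,H]$.

Here $\ell=\log(2B/\delta)$, where $B$ is the total number of bins used in the run. This number does not depend on the data.

**Theorem 3.** Algorithm 1 makes at most $Cn\log^2n\,\log(n/\delta)$ queries. Let $\omega$ be any modulus, let the model be in $\mathcal M(\omega)$, and let $\Lambda$ be any profile of $J^*$. If $n\ge\widetilde{\mathcal C}_\Lambda(\varepsilon)$, the returned policy is $\varepsilon$-optimal with probability at least $1-\delta$.

*Proof.* See Appendix B. ∎

### 3.2 A Stopping Rule

If $\omega$ is known, the learner can evaluate at iteration $k$ the quantity
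$$E_k=\big\|\min_u\widetilde Q_k-V\big\|_\infty+(i+2)b+r_0+2\sum_{j=1}^iL_j\,\omega(r_j)+a_i.\tag{5}$$
The *certified algorithm* runs Algorithm 1 for $n=2,4,8,\dots$, with confidence parameter $\delta/n$. It stops at the first iteration with $2H^2E_k\le\varepsilon$ and returns a greedy policy for $\widetilde Q_k$.

**Theorem 4.** Let the model be in $\mathcal M(\omega)$, let $\Lambda$ be any profile of $J^*$, and put $n^*=\widetilde{\mathcal C}_\Lambda(\varepsilon)$. With probability at least $1-\delta$, the certified algorithm returns an $\varepsilon$-optimal policy after at most $Cn^*\log^2n^*\,\log(n^*/\delta)$ queries. The algorithm is not given $\Lambda$.

*Proof.* See Appendix B. ∎

## 4 Learning on a Single Trajectory

On a trajectory, different levels average samples taken at different times. Their targets must still add up to one fixed function. We ensure this by writing each reference value only once.

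The algorithm receives $\omega$, $\delta$ and a profile $\Lambda$. By Lemma 1, the choice $\Lambda=\Lambda_\omega$ is always valid.

Let $\mu=2^q$ be the least power of two with $\mu\ge800H$. For each *order* $i\in\{0,q,2q,\dots\}$, set
$$\theta_i=\frac{a_i}\mu,\qquad b_i=\frac{\theta_i}{100H(i+2)},\qquad D_i=\big(51H\mu(i+2)\big)^2\mathcal C_\Lambda(b_i),\qquad\ell_i=6\log\frac{D_i}\delta.$$
Order $i$ has levels $j=0,\dots,i+1$. Level $j$ uses the $r_{ij}$-quantizer and a window of length $n_{ij}$, where
$$r_{ij}=\omega^{-1}\Big(\frac{b_i}{\Lambda(a_j)}\Big)\ \ (j\le i),\qquad r_{i,i+1}=\omega^{-1}\Big(\frac{b_i}{\Lambda(b_i)}\Big),\qquad n_{ij}=\Big\lceil3200\,\ell_i\frac{a_j^2}{b_i^2}\Big\rceil.$$
For $j\ge1$, let $s_j=a_j/\Lambda(a_j)$, and fix a finite $s_j$-net $\mathbb Y_j$ of $\mathbb X$. Intervals are added and averaged endpoint by endpoint, and $|I|$ is the length of $I$.

**Algorithm 2.** At time $t$, the learner holds an interval $\mathbf Q_t(z)$ for each $z\in\mathsf Z$.

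1. *Action.* Let $\gamma_t(x)$ minimize the lower endpoint of $\mathbf Q_t(x,\cdot)$, and put $I_t(x)=\mathbf Q_t(x,\gamma_t(x))$. Play $U_t=\gamma_t(X_t)$, and put $Z_t=(X_t,U_t)$ and $w_t=|I_t(X_t)|$. Time $t$ is an *$i$-record* if $w_t>\theta_i$.

2. *References.* A node $y\in\mathbb Y_j$ is written at the first time $t$ at which some $x\in\mathbb X$ has $\rho(x,y)\le2s_j$ and $|I_t(x)|\le a_j$. Its permanent value $v_j(y)$ is the least upper endpoint of such an $I_t(x)$. Put $R_0=0$. Once all nodes within $2s_j$ of $x$ are written, put
$$R_j(x)=\min_{y\in\mathbb Y_j,\ \rho(x,y)\le2s_j}\big[v_j(y)+12\Lambda(a_j)\rho(x,y)\big].$$

3. *Targets.* For an $i$-record $\tau$, the target $G^{i0}_\tau$ is the observed cost. For $j\ge1$, the target is $G^{ij}_\tau=\Gamma^{ij}_\tau(X_{\tau+1})$, where
$$\Gamma^{ij}_\tau(x)=\begin{cases}\{R_j(x)-R_{j-1}(x)\},&j\le i\text{ and }|I_{\tau+1}(x)|\le a_j,\\ I_{\tau+1}(x)-R_i(x),&j=i+1\text{ and }|I_{\tau+1}(x)|\le a_i,\\ [-40a_j,40a_j],&\text{otherwise.}\end{cases}$$
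Endpoints are clipped to $[-40a_j,40a_j]$.

4. *Intervals.* Order $i$ is *available* at $(t,z)$ if, for every $j$, the level-$j$ bin of $z$ contains $Z_\tau$ for at least $n_{ij}$ of the $i$-records $\tau\le t-2$. Let $\bar G^{ij}$ be the average of $G_\tau^{ij}$ over the latest $n_{ij}$ of these. Then $\mathbf Q_t(z)$ is the shortest among $[0,H]$ and the intervals
$$\bar G^{i0}+\beta\sum_{j=1}^{i+1}\bar G^{ij}+\Big[-\frac{\theta_i}{4H},\frac{\theta_i}{4H}\Big],\qquad i\text{ available}.\tag{6}$$

Only finitely many orders can be available at time $t$. Thus $\mathbf Q_t$ is constant on the bins of a finite product partition, and ties can be broken measurably. Because step 4 uses only $\tau\le t-2$, the map $\Gamma^{ij}_\tau$ is determined before $X_{\tau+1}$ is drawn.

**Theorem 5.** Let the model be in $\mathcal M(\omega)$ and let $\Lambda$ be a profile of $J^*$. With probability at least $1-\delta$, simultaneously for all $\varepsilon$, the number of $\varepsilon$-mistakes of Algorithm 2 over the infinite trajectory is at most
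$$C\,\widetilde{\mathcal C}_\Lambda(\varepsilon)\log\big(\widetilde{\mathcal C}_\Lambda(\varepsilon)/\delta\big).$$

*Proof.* See Appendix C. ∎

## 5 Lower Bounds and the Role of Simulator Access

**Assumption 2.** The space $\mathbb X$ contains an isometric copy of $[0,1]$, and $\mathbb U$ has diameter one.

This covers every compact geodesic state space after scaling, such as cubes and spaces of probability measures on a cube under $W_1$. The action space may be finite.

In this section, $\varepsilon\le\beta/3000$ and $\varepsilon'=3000\varepsilon/\beta$. Learners and their output policies may be randomized.

### 5.1 Matching Lower Bounds

**Theorem 6.** Let Assumption 2 hold.

(a) For every modulus $\psi\le\omega$, there is a model $\mathsf M_0\in\mathcal M(\psi)$ with the following property. Suppose a simulator algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ on every model in $\mathcal M(\omega)$. Then its expected number of queries on $\mathsf M_0$ is at least
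$$\mathcal C_{\Lambda_\psi}(\varepsilon')\log\frac1{4\delta},$$
where (2) is evaluated with the modulus $\omega$.

(b) Suppose a single-trajectory learner makes at most $n$ $\varepsilon$-mistakes with probability at least $1-\delta$, for every model in $\mathcal M(\omega)$ and every initial state. Then $n\ge\mathcal C_{\Lambda_\omega}(\varepsilon')\log\frac1{4\delta}$.

*Proof.* See Appendix D. ∎

By Lemma 1, the value function of $\mathsf M_0$ has profile $\Lambda_\psi$. So part (a) matches Theorem 4 for each of these profiles, from Lipschitz values ($\psi(r)=r$) to the worst case ($\psi=\omega$).

### 5.2 Impossibility of Adaptation from Visited States

Call a model *trivial* if its kernel does not depend on $(x,u)$ and its cost depends only on $u$. Its optimal value function is then constant.

**Theorem 7.** Let Assumption 2 hold.

(a) Suppose a single-trajectory learner makes finitely many $\varepsilon$-mistakes with probability at least $1-\delta$, for every model in $\mathcal M(\omega)$ and every initial state. Then, for some trivial model in $\mathcal M(\omega)$ and some initial state, its expected number of $\varepsilon$-mistakes is at least $\frac{1-\delta}4N(r_\omega(\varepsilon'))$.

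(b) Suppose a learner with a local simulator returns, with probability at least $1-\delta$, a policy that is $\varepsilon$-optimal at the initial state, for every model in $\mathcal M(\omega)$ and every initial state. Then, for some trivial model in $\mathcal M(\omega)$ and some initial state, its expected number of queries is at least $\frac{1-2\delta}2N_{\mathbb U}(r_\omega(\varepsilon'))$.

*Proof.* See Appendix D. ∎

### 5.3 Comparison and Discussion

Lemma 1, Proposition 2 and Theorems 3, 5 and 6 give the following.

**Corollary 8.** Let Assumption 2 hold, and put $n^*=\widetilde{\mathcal C}_{\Lambda_\omega}(\varepsilon)$. The minimax sample complexity of $\mathcal M(\omega)$, with a simulator or on a single trajectory, lies between
$$\mathcal C_{\Lambda_\omega}(\varepsilon')\log\frac1{4\delta}\qquad\text{and}\qquad Cn^*\log^2n^*\,\log\frac{n^*}\delta.$$
If $N(r)\asymp r^{-d}$ and $\delta$ is fixed, it is polynomial in $1/\varepsilon$ exactly when $\omega$ is Lipschitz. For $\omega(r)=r^\alpha$ with $\alpha<1$, it equals $\exp(\varepsilon^{-\sigma+o(1)})$.

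For example, take $\omega(r)=r^\alpha$ with $\alpha<1$, and let $\mathbb X$ and $\mathbb U$ be cubes of positive dimensions summing to $d$. Among learners that are correct on all of $\mathcal M(\omega)$, the costs on models with Lipschitz $J^*$ are as follows.

| Access | Sample complexity |
|---|---|
| Simulator | at most $\varepsilon^{-(2+d/\alpha)}\,\mathrm{polylog}(1/\varepsilon)$ on every such model |
| Local simulator | at least $\exp(\Omega(\varepsilon^{-\sigma}))$ on some trivial model |
| Single trajectory | at least $\exp(\Omega(\varepsilon^{-\sigma}))$ on some trivial model |

A simulator can verify the Bellman equation for a regular candidate on the whole space, and thereby rule out a rough $J^*$. A learner restricted to visited states cannot exclude an expanding region just beside those states.

The results have three limitations. The discount factor is fixed, and we have not optimized the dependence on it. The accuracies in the upper and lower bounds differ by a factor of order $\log^2(1/\varepsilon)$. Finally, the bounds concern samples and not computation.

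## Appendix A. Proof of Proposition 2

(i) The term in (2) has order $\varepsilon^{-2-d/\alpha}\,a^{2+(d/\alpha)(1-1/h)}$. This is largest at $a=H$ or at $a=\varepsilon$.

(ii) First let $\omega(r)=\min(1,Lr)$ with $\beta L>1$, and put $h=\log(1/\beta)/\log L$. Split the series for $m_\omega(r)$ at the first $k$ with $L^kr\ge1$. Both parts are geometric, and their sum has order $\beta^k\asymp r^h$. Hence (i) applies. Every Lipschitz modulus lies below such an $\omega$, and $\mathcal C_{\Lambda_\omega}$ is monotone in $\omega$.

Conversely, suppose $\omega(r)/r$ is unbounded. By concavity, for each $L>1$ there is $r_L>0$ with $\omega(r)\ge Lr$ on $[0,r_L]$. Then $\omega^{\circ k}(r)\ge\min(L^kr,r_L)$, so $m_\omega(r)\ge\beta r_Lr^h$. By (4), $\mathcal C_{\Lambda_\omega}(\varepsilon)=\Omega(\varepsilon^{-d/h})$. Since $h\to0$ as $L\to\infty$, no polynomial bound holds.

(iii) For $v\ge1$ we have $m_\omega(e^{-v})=\sum_k\beta^k\exp(-\alpha^kv)$. Let $k^*$ be the first $k$ with $\alpha^kv\le1$. The terms with $k\ge k^*$ have a sum of order $\beta^{k^*}\asymp v^{-1/\sigma}$. The earlier terms have a sum of at most
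$$\beta^{k^*-1}\sum_{l\ge0}\beta^{-l}\exp(-\alpha^{-l})=O(\beta^{k^*}).$$
Thus $\log(1/m_\omega^{-1}(\varepsilon))\asymp\varepsilon^{-\sigma}$, and (4) gives the claim. ∎

## Appendix B. Proofs of Theorems 3 and 4

We use the standard fact that a greedy policy for $Q$ is $2H\|Q-Q^*\|_\infty$-optimal.

**Query count and concentration.** At each iteration, $b\le a_{i+1}\le4e_k$. Each level therefore uses at most $n$ bins and $n(2\ell+1)$ queries. An executed iteration has $e_k\ge H/\sqrt n$, so there are at most $C\log^2n$ pairs $(k,j)$. This gives the query count.

The constants $L_j$ are nondecreasing in $j$. Hence $0=R_0\le R_1\le\dots\le R_{i+1}=V$. Also $V-R_j\le a_j$, so $0\le f_j\le2a_j$.

Let $z_j$ be the level-$j$ representative of the bin containing $z$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, at every iteration and for all $z$ and $j\ge1$,
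$$|\hat f_0(z)-c(z_0)|\le b,\qquad|\hat f_j(z)-\mathcal Tf_j(z_j)|\le b.\tag{7}$$
We work on this event.

**One iteration.** Suppose that $\|Q_k-Q^*\|_\infty\le e_k$ and
$$n\ge\mathcal C_\Lambda\Big(\frac{e_k}{(16H(i_k+2))^2}\Big).\tag{8}$$
By (3), $n\ge(16H(i+2))^2\,\mathcal C_\Lambda(b/2)$. In particular $nb^2\ge H^2$, so the iteration is executed.

For $a\in[b,H]$, let $r^*(a)=\omega^{-1}(b/\Lambda(a))$. Convexity of $\omega^{-1}$ and (2) give
$$N(r^*(a)/2)\le\Big(\frac b{2a}\Big)^2\mathcal C_\Lambda(b/2).$$
Take $a=a_{j+1}$ for a level $j\le i$, and $a=b$ for the level $j=i+1$. In both cases the right side is at most $n(b/a_j)^2$; for the last level this uses $a_{i+1}/(2b)\le16H(i+2)$. The interval $[r^*(a)/2,r^*(a)]$ contains a power of $1/2$, so
$$\omega(r_j)\le\frac b{\Lambda(a_{j+1})}\quad(j\le i),\qquad\omega(r_{i+1})\le\frac b{\Lambda(b)}.\tag{9}$$
For $1\le j\le i$ we have $2\|V-J^*\|_\infty\le2e_k\le a_{j+1}$. Consequently,
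$$L_j\le\Lambda(a_{j+1})\le\Lambda(b).\tag{10}$$

By (7), the difference $\widetilde Q_k(z)-Q^*(z)$ is within $(i+2)b$ of
$$\begin{aligned}&[c(z_0)-c(z)]+\beta\sum_{j=1}^i[\mathcal Tf_j(z_j)-\mathcal Tf_j(z)]\\&\qquad+\beta\big[\mathcal T(J^*-R_i)(z_{i+1})-\mathcal T(J^*-R_i)(z)\big]+\beta\,\mathcal T(V-J^*)(z_{i+1}).\end{aligned}$$
For $j\le i$, the function $f_j$ is $2L_j$-Lipschitz. By (1), (9) and (10), the four terms are bounded in absolute value by $b$, $2ib$, $3b$ and $\beta e_k$. Thus
$$\|\widetilde Q_k-Q^*\|_\infty\le\beta e_k+4(i+2)b=e_{k+1}.$$
The clipping interval contains $Q^*$, so $Q_{k+1}$ satisfies the same bound.

**Proof of Theorem 3.** Let $k$ be the first index with $e_k\le\varepsilon/(22H^2)$. Then $e_k\ge\varepsilon/(44H^2)$ and $i_k+2\le C\log(1/\varepsilon)$. So $n\ge\widetilde{\mathcal C}_\Lambda(\varepsilon)$ implies (8) at $k$ and at all earlier indices.

By induction, $\|Q_{k+1}-Q^*\|_\infty\le e_{k+1}$. Because of the clipping, all later iterations together move the estimate by at most $\sum_{l>k}e_l=2He_{k+1}$. The final error is at most $3He_k$, and the greedy policy loses at most $6H^2e_k\le\varepsilon$. ∎

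**Proof of Theorem 4.** With probability at least $1-\delta$, (7) holds in every run.

Consider any iteration, without assuming (8), and let $Q_V=c+\beta\mathcal TV$. By (1), (7) and $0\le f_{i+1}\le a_i$, the last four terms of (5) bound $\|\widetilde Q_k-Q_V\|_\infty$. Hence $\|\min_uQ_V-V\|_\infty\le E_k$. The Bellman operator is a $\beta$-contraction, so $\|V-J^*\|_\infty\le HE_k$. It follows that
$$\|\widetilde Q_k-Q^*\|_\infty\le E_k+\beta HE_k=HE_k.$$
The output is therefore $\varepsilon$-optimal whenever the algorithm stops.

Now take a run with $n\ge n^*$, and take $k$ as in the proof of Theorem 3. The first term of (5) is at most $2e_k$, and the last is at most $8e_k$. By (9) and (10), the others sum to at most $e_k$. Thus $2H^2E_k\le22H^2e_k\le\varepsilon$, and the algorithm stops. Summing the query counts over the runs with $n\le2n^*$ completes the proof. ∎

## Appendix C. Proof of Theorem 5

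Let $N_{ij}=N(r_{ij})$ and $K_i=4000\,\ell_iD_i$. Since $a_{i+1}/b_i=50H\mu(i+2)$, definition (2) gives $\sum_jN_{ij}(a_j/b_i)^2\le D_i$. Together with (3), this yields
$$\sum_jN_{ij}\le D_i,\qquad\sum_jN_{ij}n_{ij}\le K_i,\qquad K_{i+q}\ge\mu^2K_i.\tag{11}$$

**Step 1: on every sample path, there are at most $8H\mu K_i$ records of order $i$.**

Fix $T$, and put $\Phi(\theta)=\sum_{t\le T}w_t\mathbf 1\{w_t>\theta\}$. Then $\Phi(\theta_i)$ is the sum of $w_t$ over the $i$-records up to time $T$. We split these records into two groups.

If order $i$ is unavailable at $(t,Z_t)$, then at some level $t$ is among the first $n_{ij}+1$ records in its bin. By (11), there are at most $2K_i$ such records. They contribute at most $2K_ia_i+\Phi(a_i)$ to $\Phi(\theta_i)$.

For the remaining records, define $g^j_\tau=|G^{ij}_\tau|$ for $1\le j\le i$, and $g^{i+1}_\tau=(|G^{i,i+1}_\tau|-\theta_i)_+$. Writing $w=w_{\tau+1}$, the definition of the targets gives
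$$\sum_{j=1}^ig^j_\tau=\sum_{j=1}^i80a_j\mathbf 1\{w>a_j\}\le160\,w\,\mathbf 1\{w>a_i\},\qquad g^{i+1}_\tau\le(w-\theta_i)_++39\,w\,\mathbf 1\{w>a_i\}.$$
By (6),
$$w_t\le\kappa\theta_i+\beta\sum_{j=1}^{i+1}\bar g^j,$$
where $\bar g^j$ is the average over the level-$j$ window used at $(t,Z_t)$.

The window used by the $k$th record in a bin lies among the records numbered $k-n_{ij}-1,\dots,k-1$ in that bin. So each record belongs to at most $n_{ij}+1$ of these windows. Since $n_{ij}\ge2H$, we have $\beta(1+1/n_{ij})\le\kappa$.

Let $\mathcal R$ be the set of $i$-records up to time $T$. The second group contributes at most
$$\kappa\theta_i|\mathcal R|+\kappa\sum_{t\le T}(w_t-\theta_i)_++199\,\Phi(a_i)=\kappa\,\Phi(\theta_i)+199\,\Phi(a_i).$$
Adding the two groups and rearranging gives
$$\Phi(\theta_i)\le4HK_ia_i+400H\,\Phi(a_i).\tag{12}$$

We claim that $\Phi(\theta_i)\le8HK_ia_i$. For $i=0$ this holds because $\Phi(a_0)=0$. For $i\ge q$ we have $a_i=\theta_{i-q}$, so induction and (11) give $\Phi(a_i)\le8HK_ia_i/\mu$. The claim follows from (12) and $\mu\ge800H$. Dividing by $\theta_i$ and letting $T\to\infty$ proves Step 1.

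**Step 2: concentration.**

Let $\mathcal F_\tau$ be the history up to and including $Z_\tau$. Fix an order $i$, a level $j$, a bin, and a number $k\le8H\mu K_i$. Consider the records numbered $k,\dots,k+n_{ij}-1$ in that bin. Whether $\tau$ is one of them is $\mathcal F_\tau$-measurable, and the target endpoints lie in a range of length $80a_j$.

Call this window *bad* if it is completed and one of the following occurs:

- the average upper endpoint is more than $b_i$ below the average of its conditional means given $\mathcal F_\tau$;
- the average lower endpoint is more than $b_i$ above the average of its conditional means.

By the Azuma–Hoeffding inequality, the window is bad with probability at most $2e^{-\ell_i}$. We have $\ell_ie^{-\ell_i}\le(\delta/D_i)^3$ and $D_i\ge(200H\mu2^i)^2$. Hence some window of order $i$ is bad with probability at most
$$2D_i\cdot8H\mu K_i\,e^{-\ell_i}\le\frac{64000H\mu\,\delta}{D_i}\le2^{-i-1}\delta.$$
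With probability at least $1-\delta$, no window of any order is bad. We work on this event.

**Step 3: $Q^*(z)\in\mathbf Q_t(z)$ for all $t$ and $z$.**

Assume this for all times before $t$. At those times, the choice of the action gives $J^*(x)\in I_{t'}(x)$ for every $x$. By the profile inequality, each node $y\in\mathbb Y_j$ written before time $t$ satisfies
$$-3a_j\le v_j(y)-J^*(y)\le4a_j.$$
For the analysis only, give the remaining nodes the values $v_j(y)=J^*(y)$. Then, for every $x$ and every node $y$,
$$-4a_j+11\Lambda(a_j)\rho(x,y)\le v_j(y)+12\Lambda(a_j)\rho(x,y)-J^*(x)\le5a_j+13\Lambda(a_j)\rho(x,y).$$
The middle expression is at most $18a_j$ at a node within $s_j$ of $x$. It exceeds $18a_j$ at every node farther than $2s_j$.

Let $\bar R_j(x)$ be the minimum of $v_j(y)+12\Lambda(a_j)\rho(x,y)$ over all nodes. This function is $12\Lambda(a_j)$-Lipschitz and satisfies $-4a_j\le\bar R_j-J^*\le18a_j$. It agrees with $R_j$ wherever $R_j$ was defined before time $t$.

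Fix an order $i$ available at $(t,z)$. Put $\bar R_0=0$, $f_j=\bar R_j-\bar R_{j-1}$ for $1\le j\le i$, and $f_{i+1}=J^*-\bar R_i$. These functions sum to $J^*$ and satisfy $|f_j|\le40a_j$. Therefore
$$f_j(x)\in\Gamma^{ij}_\tau(x)\qquad\text{for every }x\in\mathbb X\text{ and every }i\text{-record }\tau\le t-2.$$

The map $\Gamma^{ij}_\tau$ is $\mathcal F_\tau$-measurable. The conditional means of the endpoints of $G^{ij}_\tau$ are thus the integrals of the endpoints of $\Gamma^{ij}_\tau$ against $\mathcal T(\cdot|Z_\tau)$, and these integrals bracket $\mathcal Tf_j(Z_\tau)$. This is a pathwise statement, so it does not matter that $f_j$ depends on data after time $\tau$.

If $Z_\tau$ and $z$ share a bin at level $j$, then (1) gives
$$|\mathcal Tf_j(Z_\tau)-\mathcal Tf_j(z)|\le\begin{cases}24b_i,&1\le j\le i,\\14b_i,&j=i+1.\end{cases}$$
At level $0$, we have $|c(Z_\tau)-c(z)|\le b_i$.

By Step 2, $c(z)$ is within $25b_i$ of $\bar G^{i0}$, and each $\mathcal Tf_j(z)$ is within $25b_i$ of the interval $\bar G^{ij}$. Since $25(i+2)b_i=\theta_i/(4H)$, the interval (6) contains $Q^*(z)$. So does $[0,H]$, and the induction is complete.

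**Step 4: counting mistakes.**

Both $Q^*(Z_t)$ and $J^*(X_t)$ lie in $I_t(X_t)$, so every $\varepsilon$-mistake has $w_t>\varepsilon$. Let $i$ be the least order with $\theta_i\le\varepsilon$. Then $\theta_i\ge\varepsilon/\mu$ and $i+2\le C\log(1/\varepsilon)$, so (3) gives $D_i\le\widetilde{\mathcal C}_\Lambda(\varepsilon)$. Every $\varepsilon$-mistake is an $i$-record, and Step 1 gives the bound. ∎

## Appendix D. Proofs of Theorems 6 and 7

### D.1 Construction

Fix a modulus $\psi\le\omega$ and $\pi_0\in\{0,\frac12\}$. Put $b=704\varepsilon/\beta$, so that $4b\le\varepsilon'\le1$. For $a\in[4b,H]$, let
$$p=\frac ba\le\frac14,\qquad s=m_\psi^{-1}(a),\qquad r=\omega^{-1}\Big(\frac{ps}4\Big)\le\frac1{16}.$$
By convexity,
$$4r\le\omega^{-1}(ps)=\omega^{-1}\big(b/\Lambda_\psi(a)\big).\tag{13}$$

A maximal $2r$-separated subset of $\mathbb X$ has at least $N_{\mathbb X}(4r)$ points. One endpoint of the unit segment in $\mathbb X$ is at distance at least $1/2$ from at least half of them. Call these points $x^1,\dots,x^S$. Parametrize the segment from that endpoint as $[y]$, $0\le y\le1$, and write $\|x\|=\rho(x,[0])$.

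Similarly, choose $u^0\in\mathbb U$ and $2r$-separated actions $u^1,\dots,u^A$ at distance at least $1/2$ from $u^0$. Then
$$S\ge N_{\mathbb X}(4r)/2,\qquad A\ge N_{\mathbb U}(4r)/2.\tag{14}$$
The open balls $B_{kl}$ of radius $r$ around $(x^k,u^l)$, $l\ge1$, are disjoint. On each of them, $\|x\|>3/8$ and $\rho(u,u^0)>3/8$.

Let $\nu$ be uniform on $\{x^1,\dots,x^S\}$. Let $t_0\ge1$ be the least integer with $H\beta^{t_0}\le a/2$, and put $\eta=1/(2t_0)$. The cost is observed without noise and equals
$$c(x,u)=\tfrac12+8\varepsilon\rho(u,u^0)-\tfrac12\min\{\|x\|,(\tfrac14-\|x\|)_+\}.$$
It is 1-Lipschitz with values in $[0,1]$. The kernel is $\mathcal T=\eta\nu+(1-\eta)\mathcal T_0$, where
$$\mathcal T_0(\cdot|z)=\begin{cases}\delta_{[g(\|x\|)]},&\|x\|\le\frac14,\\ \pi(z)\delta_{[s/8]}+(1-\pi(z))\delta_{[0]},&\|x\|\ge\frac14,\end{cases}$$
with
$$g(y)=\min\{\psi(y),\tfrac18,\tfrac14-y\},\qquad\pi(z)=\pi_0\min\{1,8\|x\|-2\}+p\,\varphi(z).$$
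The model $\mathsf M_0$ has $\varphi=0$. The model $\mathsf M_{kl}$ has $\varphi(z)=\big(1-\rho(z,(x^k,u^l))/r\big)_+$.

**Continuity.** Write $\rho=\rho(z,z')$ and $W=W_1(\mathcal T_0(\cdot|z),\mathcal T_0(\cdot|z'))$. There are three cases.

- If $\|x\|,\|x'\|\le1/4$, then $W\le\psi(\rho)$, by subadditivity of $\psi$.
- If $\|x\|\le1/4\le\|x'\|$, then $\pi(z')\le8\|x'\|-2$. Comparing both measures with $\delta_{[0]}$ gives $W\le(\frac14-\|x\|)+(\|x'\|-\frac14)\le\rho$.
- If $\|x\|,\|x'\|\ge1/4$, then $W=\frac s8|\pi(z)-\pi(z')|$. The first term of $\pi$ contributes at most $\rho/2$. The second contributes at most $\frac12\omega(r)\min(1,\rho/r)\le\frac12\omega(\rho)$.

Hence $\mathsf M_0\in\mathcal M(\psi)$ and $\mathsf M_{kl}\in\mathcal M(\omega)$.

**Action gaps.** The map $g$ sends $[0,1/8]$ into itself and fixes $0$. On the corresponding states, the action does not affect the transition. Concavity of $\psi$ and induction give $g^{\circ t}(s/8)\ge\psi^{\circ t}(s)/8$. In each of the models, therefore,
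$$(1-\eta)\big(J^*([0])-J^*([s/8])\big)=\frac12\sum_{t\ge0}\beta^t(1-\eta)^{t+1}g^{\circ t}(s/8)\ge\frac1{32}\sum_{t<t_0}\beta^t\psi^{\circ t}(s)\ge\frac a{64}.$$
Here we used $(1-\eta)^{t_0}\ge1/2$, $m_\psi(s)=a$ and $H\beta^{t_0}\le a/2$. It follows that, as a function of $u$,
$$Q^*(x^k,u)=\text{const}+8\varepsilon\rho(u,u^0)-D\,\varphi(x^k,u),\qquad D\ge\frac{\beta pa}{64}=11\varepsilon.$$
Comparing with the actions $u^0$ and $u^l$ gives two facts about the gap $Q^*-J^*$ at $x^k$.

- **(G0)** In $\mathsf M_0$, every action with $(x^k,u)\in B_{kl}$ has gap at least $3\varepsilon$.
- **(G1)** In $\mathsf M_{kl}$, every action with $(x^k,u)\notin B_{kl}$ has gap at least $3\varepsilon$.

The loss of a policy is at least the expected gap of its first action. So a policy that is $\varepsilon$-optimal at $x^k$ makes its first play in $B_{kl}$ with probability at most $1/3$ in $\mathsf M_0$, and with probability at least $2/3$ in $\mathsf M_{kl}$.

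### D.2 Proof of Theorem 6

Take $\pi_0=1/2$. The models $\mathsf M_0$ and $\mathsf M_{kl}$ differ only on $B_{kl}$. There, one observation has Kullback–Leibler divergence at most $-\frac12\log(1-4p^2)\le3p^2$.

Let $P_0$ and $P_{kl}$ be the laws of a possibly stopped interaction with the two models. Let $T_{kl}$ count the observations it takes in $B_{kl}$. The chain rule gives $\mathrm{KL}(P_0\|P_{kl})\le3p^2E_0T_{kl}$. The Bretagnolle–Huber inequality (see Tsybakov, 2009, Chapter 2) states that, for every event $F$,
$$P_0(F^c)+P_{kl}(F)\ge\tfrac12\exp\big(-\mathrm{KL}(P_0\|P_{kl})\big).$$

Suppose that for each $(k,l)$ there is an event $F$ with $P_0(F)\ge1-\delta$ and $P_{kl}(F)\le\delta$. Then, by (13) and (14),
$$\sum_{k,l}E_0T_{kl}\ge\frac{SA}{3p^2}\log\frac1{4\delta}\ge\frac43\Big(\frac a{4b}\Big)^2N\Big(\omega^{-1}\Big(\frac{4b}{\Lambda_\psi(a)}\Big)\Big)\log\frac1{4\delta}.$$
Choose $a$ to attain at least $3/4$ of the supremum defining $\mathcal C_{\Lambda_\psi}(4b)$. Since $4b\le\varepsilon'$, the right side is at least $\mathcal C_{\Lambda_\psi}(\varepsilon')\log\frac1{4\delta}$. It remains to exhibit the events.

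(a) Let $F$ be the event that the algorithm stops and its policy, started at $x^k$, makes its first play in $B_{kl}$ with probability less than $1/2$. The last paragraph of D.1 gives the two required probabilities.

(b) Take $\psi=\omega$ and $X_0=[0]$. Stop the interaction when the number of plays in $\bigcup B_{kl}$ first exceeds $n$, before that play's outcome is observed. Then $\sum T_{kl}\le n$. Let $F$ be the event that the interaction is never stopped.

The process visits only the points $x^k$ and points $[y]$ with $y\le1/8$. So in $\mathsf M_0$, every play in a ball is a mistake by (G0), and $P_0(F)\ge1-\delta$. In $\mathsf M_{kl}$, the state $x^k$ is visited infinitely often almost surely. By (G1), the event $F$ then entails infinitely many mistakes, so $P_{kl}(F)\le\delta$. ∎

### D.3 Proof of Theorem 7

Take $\pi_0=0$, $\psi=\omega$ and $a=4b$. By (13), $4r\le r_\omega(\varepsilon')$.

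Let $\mathsf M_*$ be the trivial model with cost $\frac12+8\varepsilon\rho(u,u^0)$ and kernel $\eta\nu+(1-\eta)\delta_{[0]}$. It satisfies (G0). At the states $[0],x^1,\dots,x^S$, it agrees with $\mathsf M_{kl}$ outside $B_{kl}$, and it never leaves this set of states. Starting in this set, the interactions with the two models can therefore be coupled to coincide until the first play or query in $B_{kl}$.

(a) Start at $[0]$. The event that the learner never plays in $B_{kl}$ has the same probability in both models. In $\mathsf M_{kl}$ it entails infinitely many mistakes almost surely, so this probability is at most $\delta$.

In $\mathsf M_*$, each of the $SA$ disjoint balls is thus played with probability at least $1-\delta$, and each such play is a mistake. Now apply (14).

(b) Use the construction with only the point $x^1$, so that $S=1$, and take $x^1$ as the initial state. Consider the event that the learner never queries $B_{1l}$ and returns a policy whose first play is in $B_{1l}$ with probability less than $1/2$. This event has the same probability in $\mathsf M_*$ and $\mathsf M_{1l}$. Correctness in $\mathsf M_{1l}$ bounds that probability by $\delta$.

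By correctness in $\mathsf M_*$, the learner returns such a policy there with probability at least $1-\delta$. It therefore queries $B_{1l}$ with probability at least $1-2\delta$. Summing over $l$ and applying (14) completes the proof. ∎
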